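\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\tr}[1]{\text{Tr}\left(#1\right)}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\MM}{{\mathcal M}}
\newcommand{\KK}{{\mathcal K}}
\newcommand{\DD}{{\mathcal D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bket}[1]{\langle #1 \rangle}

\begin{document}

\title{Beyond qubits, Hilbert's metric is the only length metric on faithful states that is a super-martingale for all quantum filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fidelity between a quantum trajectory and its filter is a sub-martingale, but their trace distance need not be a super-martingale. We ask whether some other length metric (a norm distance, a Riemannian or a Finsler distance, for instance) is a super-martingale for all discrete-time filters. On the faithful states of a system of finite dimension $n\geq3$, we prove that the only solutions are the multiples of Hilbert's projective metric. On the set of all states, again for $n\geq 3$, no continuous length metric is a solution, even if only perfectly detected filters are considered. Both results fail for $n=2$: we prove that the trace distance is a super-martingale for qubit filters.
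\end{abstract}

\section{Introduction}

A quantum filter estimates the state of a monitored system from the measurement record and from an initial guess. Rouchon~\cite{rouchon} proved that, in discrete time, the fidelity between the true and the estimated states is always a sub-martingale. This was extended to detection errors in~\cite{somaraju} and to continuous time in~\cite{apr}. It is the starting point of the stability criterion obtained in~\cite{abbp} for irreducible channels.

The last section of~\cite{rouchon} gives a three-level example in which the trace distance increases on average. A similar effect is known for the total variation distance under Bayesian conditioning~\cite{stewart}. One may suspect that the trace norm is just a poor choice, and that another way of measuring the length of paths between states would do better. This note asks which length metrics are super-martingales for all filters.

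Two neighbouring questions have classical answers. If the outcomes are not read, one asks for contraction under Kraus maps. There are many solutions, and Petz~\cite{petz} classified the Riemannian ones. If one asks instead for contraction for each outcome separately, one is led to Hilbert's projective metric. Birkhoff~\cite{birkhoff} showed that positive linear maps contract it, and this property has been applied to classical filters~\cite{atar} and to quantum channels~\cite{rkw}. Conversely, Kohlberg and Pratt~\cite{kp} proved that a projective metric is an increasing function of Hilbert's metric if it is strictly contracted by every linear map sending the cone into its interior (see also~\cite{rkw}, theorem~6). Contraction on average lies between these two requirements, and the conclusion of~\cite{kp} is false for it, as fidelity shows. As far as we know, length metrics have not been studied under this intermediate requirement, apart from the examples just mentioned.

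Our main result is theorem~\ref{thm:hilbert}: in dimension $n\geq3$, a length metric on faithful states that is a super-martingale for all filters preserving faithfulness is a multiple of Hilbert's metric. For such metrics, contraction on average thus forces contraction along every trajectory. No smoothness or continuity is assumed. Theorem~\ref{thm:none} concerns perfectly detected filters only: for $n\geq 3$, the failure found in~\cite{rouchon} is shared by every continuous length metric on the set of all states. Theorem~\ref{thm:qubit} shows that three levels are needed in both results.

Section~\ref{sec:kraus} fixes the definitions. Section~\ref{sec:standard} treats perfect detection and section~\ref{sec:coarse} treats coarse-grained detection. Section~\ref{sec:conclusion} discusses the hypotheses and the cases left open.

\section{Kraus maps, quantum filters and length metrics}\label{sec:kraus}

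Let $\DD$ be the set of density matrices on $\CC^n$, $n\geq2$, and $\DD^+$ the subset of faithful (positive definite) ones. Two states are \emph{orthogonal} if their supports are. Consider a Kraus map $\KK(\rho)=\sum_{\mu=1}^m M_\mu\rho M_\mu^\dag$, where $M_\mu\in\CC^{n\times n}$ and $\sum_\mu M_\mu^\dag M_\mu=I$, together with a partition $({\mathcal P}_\nu)$ of $\{1,\ldots,m\}$. Set
$$
\KK_\nu(\rho)=\sum_{\mu\in{\mathcal P}_\nu}M_\mu\rho M_\mu^\dag,\qquad
p_\nu(\rho)=\tr{\KK_\nu(\rho)},\qquad
\MM_\nu(\rho)=\frac{\KK_\nu(\rho)}{p_\nu(\rho)}.
$$
The true state and its estimate obey $\rho_{k+1}=\MM_{\nu_k}(\rho_k)$ and $\hat\rho_{k+1}=\MM_{\nu_k}(\hat\rho_k)$, where $\nu_k=\nu$ with probability $p_\nu(\rho_k)$. For a metric $d$, the process $d(\rho_k,\hat\rho_k)$ is a super-martingale for all initial conditions exactly when
\begin{equation}\label{eq:super}
\sum_\nu p_\nu(\rho)\; d\big(\MM_\nu(\rho),\MM_\nu(\sigma)\big)\leq d(\rho,\sigma)
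\end{equation}
for all $\rho,\sigma$. Terms with $p_\nu(\rho)=0$ are omitted. We use the following terminology.
\begin{itemize}
\item The filter is \emph{standard}, or perfectly detected, if each ${\mathcal P}_\nu$ is a singleton.
\item It is \emph{regular} if $\KK_\nu(I)>0$ for all $\nu$, that is, if each $\MM_\nu$ maps $\DD^+$ into itself. A standard filter is regular when the $M_\mu$ are invertible, and it is then defined on the whole of $\DD$.
\item For the partition with one block, \eqref{eq:super} says that $d$ is \emph{contracted} by $\KK$. We call $\KK$ regular if $\KK(I)>0$.
\item For $0<E<I$, the \emph{binary filter} $E$ is the regular standard filter with $M_1=\sqrt E$ and $M_2=\sqrt{I-E}$. It sends $\rho$ to $\rho^E$ or to $\rho^{I-E}$, where $\rho^E=\sqrt E\rho\sqrt E/\tr{E\rho}$.
\end{itemize}

Metrics take finite values. We call $d$ a \emph{length metric} if, for all $\rho,\sigma$ and $\eps>0$, there is a chain $\rho=\tau_0,\tau_1,\ldots,\tau_N=\sigma$ such that
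\begin{equation}\label{eq:chain}
\max_j d(\tau_j,\tau_{j+1})\leq\eps,\qquad \sum_j d(\tau_j,\tau_{j+1})\leq d(\rho,\sigma)+\eps .
\end{equation}
This holds whenever $d$ is the infimum of the lengths of paths. Examples are the trace distance $T(\rho,\sigma)=\frac12\tr{|\rho-\sigma|}$, all other norm distances, and all Riemannian distances.

Hilbert's metric on $\DD^+$ is
$$
h(\rho,\sigma)=\log(\lambda_+/\lambda_-),
$$
where $\lambda_-$ and $\lambda_+$ are the extreme eigenvalues of $\rho^{-1/2}\sigma\rho^{-1/2}$. Equivalently, they are the best constants in $\lambda_-\rho\leq\sigma\leq\lambda_+\rho$. The metric $h$ is additive along straight segments (see~\cite{rkw}, section~II), so it is a length metric. The maps $\KK_\nu$ preserve operator inequalities, and normalization does not affect $\lambda_+/\lambda_-$. Hence every regular filter satisfies
\begin{equation}\label{eq:birkhoff}
h\big(\MM_\nu(\rho),\MM_\nu(\sigma)\big)\leq h(\rho,\sigma)\quad\text{for each }\nu .
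\end{equation}

\section{The standard case}\label{sec:standard}

We begin with qubits. When all the operators are diagonal, the next statement is a known property of two Bayesian agents with different priors~\cite{kls}.

\begin{thm}\label{thm:qubit}
Let $n=2$. The trace distance satisfies~\eqref{eq:super} for every filter, standard or not, and for all $\rho,\sigma\in\DD$ such that $p_\nu(\sigma)>0$ whenever $p_\nu(\rho)>0$.
\end{thm}

\begin{proof}
By continuity we may take $\sigma>0$. For a non-zero $E\geq0$, set $\kappa=\tr{E\rho}/\tr{E\sigma}$ and $X=\sqrt E(\rho-\kappa\sigma)\sqrt E$. This is a traceless Hermitian $2\times2$ matrix, so
$$
\varphi(E):=\tfrac12\tr{|X|}=\sqrt{-\det X}.
$$
When $\tr{E\rho}>0$ we have $\varphi(E)=\tr{E\rho}T(\rho^E,\sigma^E)$.

Work in an orthonormal eigenbasis of $\sigma^{-1/2}\rho\sigma^{-1/2}$, with eigenvalues $\lambda_1,\lambda_2$, and put $A=\sqrt\sigma E\sqrt\sigma$. Then $\kappa=(\lambda_1A_{11}+\lambda_2A_{22})/\tr A$ and $\det X=(\lambda_1-\kappa)(\lambda_2-\kappa)\det A$. This gives $\varphi(E)=|\lambda_1-\lambda_2|\sqrt{uv}$, with
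$$
u=\frac{A_{11}A_{22}}{\tr A}=A_{11}-\frac{A_{11}^2}{\tr A},\qquad
v=\frac{\det A}{\tr A}=u-\frac{|A_{12}|^2}{\tr A}.
$$
Since $(z,t)\mapsto|z|^2/t$ is convex for $t>0$, both $u$ and $v$ are non-negative concave functions of $E$. So is their geometric mean. As $\varphi$ is also homogeneous of degree one, it is super-additive. With $E_\nu=\sum_{\mu\in{\mathcal P}_\nu}M_\mu^\dag M_\mu$ we obtain
$$
\sum_\nu p_\nu(\rho)\,T(\rho^{E_\nu},\sigma^{E_\nu})\leq\varphi(I)=T(\rho,\sigma).
$$
The operators $M_\mu E_\nu^{-1/2}$, $\mu\in{\mathcal P}_\nu$, define a Kraus map on the support of $E_\nu$. It sends $\rho^{E_\nu}$ to $\MM_\nu(\rho)$ and $\sigma^{E_\nu}$ to $\MM_\nu(\sigma)$. Kraus maps contract $T$ (\cite{nc}, theorem~9.2), and~\eqref{eq:super} follows.
\end{proof}

With three levels or more, nothing can take the place of the trace distance.

\begin{thm}\label{thm:none}
Let $n\geq3$ and let $d$ be a length metric on $\DD$, continuous for the usual topology. Then~\eqref{eq:super} fails for some pair of faithful states and some regular standard filter with at most two outcomes.

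If moreover $d$ is contracted by all Kraus maps, then the ratio of the left-hand side of~\eqref{eq:super} to its right-hand side has supremum at least $25/24$ over binary filters and pairs $\rho\neq\sigma$.
\end{thm}

The idea is to place the true state on a shortest path between two states that the measurement leaves fixed. Its distances to the two ends are super-martingales. By the triangle inequality their sum cannot decrease, so both are martingales. This determines the path and the distances along it. The resulting values are incompatible with~\eqref{eq:super} for the pair of states used in~\cite{rouchon}.

\begin{proof}
Assume that~\eqref{eq:super} holds on $\DD^+$ for all unitary maps and all binary filters. By continuity it then holds on $\DD$. Applying it to $U$ and $U^\dag$ shows that $d$ is unitarily invariant.

\medskip\noindent\emph{Step 1: all orthogonal pairs are at the same distance.}
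Let $\rho,\sigma$ be orthogonal. Let $P$ be the projector on the support of $\rho$, and let $B$ be a positive definite operator on $\ker\rho$, extended by zero. The binary filter $(1-\eps)P+\eps B$ gives $d(\rho,\sigma)\geq(1-\eps)d(\rho,\sigma^B)$ for small $\eps$. Hence $d(\rho,\sigma)\geq d(\rho,\sigma^B)$. Replacing $(\sigma,B)$ by $(\sigma^B,B^{-1})$ gives equality.

Let $B$ tend to the projector on a vector in the support of $\sigma$. We see that $\sigma$ can be replaced by a pure state in its support without changing the distance. By symmetry of $d$, the same can then be done for $\rho$. All orthogonal pairs of pure states are unitarily equivalent, which proves the claim. We scale $d$ so that the common distance is $1$.

\medskip\noindent\emph{Step 2: distances along shortest paths.}
Let $V=\ket v\bra v$ be a pure state, $Q=I-V$, and $\omega$ a state orthogonal to $V$. Consider the closed set
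$$
\Gamma=\{\tau\in\DD:\ d(\tau,\omega)+d(\tau,V)=1\}.
$$
By~\eqref{eq:chain} and compactness, $\Gamma$ contains a point at distance $1/2$ from both $\omega$ and $V$. By step~1, the only element of $\Gamma$ orthogonal to $V$ is $\omega$.

Take $\tau\in\Gamma\setminus\{\omega,V\}$, so that $t=\tr{V\tau}$ lies in $(0,1)$. For $r,s\in(0,1)$, both outcomes of the binary filter $E=rQ+sV$ fix $\omega$ and $V$. Adding~\eqref{eq:super} for the pairs $(\tau,\omega)$ and $(\tau,V)$ gives
$$
\sum_{G=E,\,I-E}\tr{G\tau}\big(d(\tau^G,\omega)+d(\tau^G,V)\big)\leq1 .
$$
Each bracket is at least $1$. Therefore $\tau^E$ and $\tau^{I-E}$ belong to $\Gamma$, and the two inequalities we added are equalities.

Let $r\to0$ and $s\to1$. Then $\tau^E\to V$, with probability tending to $t$. The limit $Q\tau Q/(1-t)$ of $\tau^{I-E}$ belongs to $\Gamma$ and is orthogonal to $V$, so it equals $\omega$. The two equalities become
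\begin{equation}\label{eq:affine}
d(\tau,\omega)=t,\qquad d(\tau,V)=1-t .
\end{equation}
Moreover, for some vector $c$ orthogonal to $v$, the state $\tau$ equals
$$
\tau_t:=(1-t)\omega+tV+\sqrt{t(1-t)}\,\big(\ket c\bra v+\ket v\bra c\big).
$$
As $r/s$ varies, $\tau^E$ runs through all the states $\tau_{t'}$, $0<t'<1$, with the same $c$. Thus $\tau_t$ belongs to $\Gamma$ and satisfies~\eqref{eq:affine} for every $t\in(0,1)$.

\medskip\noindent\emph{Step 3: the coherence $c$ vanishes.}
By unitary invariance, the distance between two pure states is a continuous function $\theta(\gamma)$ of their angle $\gamma\in[0,\pi/2]$. We have $\theta(\pi/2)=1$. The triangle inequality along a great circle gives $\theta(N\gamma)\leq N\theta(\gamma)$ for every integer $N\geq 1$ with $N\gamma\leq\pi/2$.

Let $\gamma_t$ be the angle between $v$ and $e^{i\tau_t}v$, so that $\cos\gamma_t=|\bket{v|e^{i\tau_t}|v}|$. Since $e^{i\tau_t}$ commutes with $\tau_t$, both pure states are at distance $1-t$ from $\tau_t$. Hence $\theta(\gamma_t)\leq2(1-t)$.

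Let $\lambda_j\in[0,1]$ be the eigenvalues of $\tau_t$, and $w_j$ the squared moduli of the coordinates of $v$ in an orthonormal eigenbasis. Using $1-\cos x\geq x^2/3$ for $|x|\leq1$, we get
$$
\sin^2\gamma_t=\sum_{j,l}w_jw_l\big(1-\cos(\lambda_j-\lambda_l)\big)
\geq\tfrac23\big(\bket{v|\tau_t^2|v}-\bket{v|\tau_t|v}^2\big)=\tfrac23\,t(1-t)\|c\|^2 .
$$
Suppose $c\neq0$ and let $t\to1$. Then $\gamma_t\to0$, because $\tau_t\to V$, while $(1-t)/\gamma_t\to0$. With $N=\lfloor\pi/(2\gamma_t)\rfloor$ we find
$$
\theta(N\gamma_t)\leq N\theta(\gamma_t)\leq\pi(1-t)/\gamma_t\longrightarrow0 .
$$
This contradicts $N\gamma_t\to\pi/2$. So $c=0$, and for all orthogonal $\omega,V$ with $V$ pure,
\begin{equation}\label{eq:segment}
d\big(\omega,(1-t)\omega+tV\big)=t .
\end{equation}

\medskip\noindent\emph{Step 4: the contradiction.}
Take three mutually orthogonal pure states $V_1,V_2,V_3$ and set
$$
\rho=\tfrac12(V_1+V_2),\qquad\sigma=\tfrac12(V_2+V_3),\qquad
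\tau=\tfrac23\rho+\tfrac13V_3=\tfrac23\sigma+\tfrac13V_1 .
$$
By~\eqref{eq:segment}, $d(\rho,\sigma)\leq d(\rho,\tau)+d(\tau,\sigma)=2/3$. Apply the binary filter
$$
E=(1-\eps)V_1+\eps^2V_2+\eps(I-V_1-V_2).
$$
As $\eps\to0$, both probabilities tend to $1/2$, and the two updated pairs tend to $(V_1,V_3)$ and $(V_2,\sigma)$. These are at distances $1$ and $1/2$. The left-hand side of~\eqref{eq:super} thus tends to $3/4>2/3$. This proves the first assertion.

\medskip\noindent\emph{Step 5: the quantitative bound.}
We now drop the assumption made at the start, and suppose that Kraus maps contract $d$. Let $C$ be the supremum in the statement, which we may assume finite. Any orthogonal pair is sent to any other by a Kraus map, so we can again put all of them at distance $1$.

Take $\omega,V,Q$ as in step~2 and set $\omega_t=(1-t)\omega+tV$. A compact length space contains a shortest path between any two points (\cite{bbi}, chapter~2). Along such a path from $\omega$ to $V$, the quantity $\tr{V\tau}$ takes every value in $[0,1]$. Applying the Kraus map $X\mapsto\tr{QX}\omega+\tr{VX}V$, we get $d(\omega,\omega_t)+d(\omega_t,V)=1$. The binary filters of step~2 give $C\,d(\omega_t,V)\geq1-t$ in the limit. Hence $C\,d(\omega,\omega_t)\leq C-1+t$.

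For the states of step~4 this yields $C\,d(\rho,\sigma)\leq2C-4/3$. We still have $d(V_2,\sigma)=1/2$, by the symmetry exchanging $V_2$ and $V_3$. The filter of step~4 therefore gives $C\,d(\rho,\sigma)\geq3/4$, and $C\geq25/24$ follows.
\end{proof}

\section{The coarse-grained case}\label{sec:coarse}

We now consider metrics defined on faithful states only. They may be unbounded, and nothing is assumed about their behaviour near singular states.

\begin{thm}\label{thm:hilbert}
Let $n\geq3$ and let $d$ be a length metric on $\DD^+$. The following are equivalent.
\begin{itemize}
\item[(i)] Inequality~\eqref{eq:super} holds on $\DD^+$ for every regular filter.
\item[(ii)] Regular Kraus maps contract $d$, and~\eqref{eq:super} holds for the binary filter $E$ whenever $E$, $\rho$ and $\sigma$ commute.
\item[(iii)] There is a constant $b>0$ such that $d=b\,h$.
\end{itemize}
\end{thm}

By~\eqref{eq:birkhoff}, (iii) implies (i), and (i) clearly implies (ii). The remaining implication is proved in three stages. A two-level analysis shows that $d=aT+bh$ on mixtures of two orthogonal states. A third level then forces $a=0$. This is the delicate stage, since $d$ is not known on three-level pairs and the unbounded term $bh$ could conceal the defect of the trace distance. Finally, an arbitrary pair of states is compared with two commuting pairs.

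We first record a consequence of (ii). Fix mutually orthogonal states $\alpha_1,\ldots,\alpha_r$ whose sum is positive definite, with support projectors $P_j$. Identify a probability vector $x$ with positive entries with the state $\sum_jx_j\alpha_j$. For a positive vector $w$, write $[w]$ for its normalization. Products of vectors are taken entrywise. Then, for each fixed positive vector $L$,
\begin{equation}\label{eq:concave}
x\longmapsto d(x,[Lx])\quad\text{is concave.}
\end{equation}
Indeed, let $x=\lambda x'+(1-\lambda)x''$ with $0<\lambda<1$. The binary filter $\sum_j(\lambda x'_j/x_j)P_j$ sends the pair $(x,[Lx])$ to $(x',[Lx'])$ with probability $\lambda$, and to $(x'',[Lx''])$ otherwise.

\begin{lem}\label{lem:two}
Let $n\geq2$ and let $d$ be a length metric on $\DD^+$ satisfying (ii). There are $a,b\geq0$ such that the function
$$
\delta(x,y)=a|x-y|+b\,|\ell(x)-\ell(y)|,\qquad \ell(x)=\log\frac{x}{1-x},\qquad x,y\in(0,1),
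$$
satisfies
\begin{align}
d(\rho,\sigma)&\geq\delta\big(\tr{P\rho},\tr{P\sigma}\big),\label{eq:measure}\\
d\big(x\alpha+(1-x)\omega,\;y\alpha+(1-y)\omega\big)&\leq\delta(x,y),\label{eq:prepare}
\end{align}
for all $\rho,\sigma\in\DD^+$, all orthogonal projectors $P\neq0,I$, and all $\alpha,\omega\in\DD$ with $\alpha+\omega>0$. In particular, \eqref{eq:prepare} is an equality when $\alpha$ and $\omega$ are orthogonal.
\end{lem}

\begin{proof}
Take $r=2$, put $\xi_x=x\alpha_1+(1-x)\alpha_2$, and define $\delta(x,y)=d(\xi_x,\xi_y)$. The regular Kraus maps
$$
X\mapsto\tr{PX}\alpha+\tr{(I-P)X}\omega
$$
give~\eqref{eq:measure} when $(\alpha,\omega)=(\alpha_1,\alpha_2)$, and~\eqref{eq:prepare} when $P=P_1$. Applying~\eqref{eq:measure} with $P=P_1$ to a chain shows that $\delta$ is a length metric on $(0,1)$. It remains to compute it.

Let $x\leq x'\leq y'\leq y$ with $x<y$. The affine map $f$ such that $f(x)=x'$ and $f(y)=y'$ sends $[0,1]$ into itself. Using~\eqref{eq:prepare} with $\alpha=\xi_{f(1)}$ and $\omega=\xi_{f(0)}$, we get $\delta(x',y')\leq\delta(x,y)$. In the same way, $f(x)=1-x$ gives $\delta(1-x,1-y)=\delta(x,y)$.

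Let $x<z<y$. A chain from $x$ to $y$ as in~\eqref{eq:chain} has a step with $x_j\leq z<x_{j+1}$. By the monotonicity just proved, inserting $z$ there adds at most $\eps$ to its length. Hence $\delta(x,z)+\delta(z,y)=\delta(x,y)$. There is thus an increasing odd function $\psi$ on $\mathbb R$ such that $\delta(x,y)=|\psi(\ell(x))-\psi(\ell(y))|$.

By~\eqref{eq:concave}, for each $t>0$ the non-negative function
$$
g_t(x)=\psi(\ell(x))-\psi(\ell(x)-t)
$$
is concave on $(0,1)$. It therefore has a finite limit at $0$, namely
$$
c(t)=\lim_{s\to-\infty}\big(\psi(s)-\psi(s-t)\big).
$$
The function $c$ is non-negative and additive, so $c(t)=bt$ with $b\geq0$. It follows that $\psi(s-t)-\psi(-t)\to bs$ as $t\to\infty$, for every real $s$. Consequently
$$
\psi(\ell(x))-b\,\ell(x)=\lim_{t\to\infty}\big(g_t(x)-g_t(1/2)\big)
$$
is concave in $x$. It changes sign under $x\mapsto1-x$, so it is also convex. Hence it equals $a(x-1/2)$ for some real $a$.

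Finally, $g_t(x)=bt+a(x-y)$, where $y<x$ is given by $\ell(y)=\ell(x)-t$. This concave function tends to $bt$ at both ends of $(0,1)$. It is therefore at least $bt$, and $a\geq0$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:hilbert}]
Assume (ii), let $a,b$ be given by lemma~\ref{lem:two}, and take $r=3$. Write $x\preceq y$ when
$$
y_1/x_1\leq y_2/x_2\leq y_3/x_3 .
$$
This relation is transitive. For $x\preceq y$ we have $h(x,y)=\log\frac{x_1y_3}{x_3y_1}$, which is additive along ordered chains. Thus $\Delta=d-bh$ satisfies
\begin{equation}\label{eq:triangle}
\Delta(x,y)\leq\Delta(x,z)+\Delta(z,y)\qquad\text{if }x\preceq z\preceq y .
\end{equation}
Since $h(x,[Lx])$ does not depend on $x$, property~\eqref{eq:concave} also holds for $\Delta$. If $y$ is obtained from $x$ by rescaling only the $j$-th entry and normalizing, the equality case of the lemma gives
\begin{equation}\label{eq:move}
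\Delta(x,y)=a|x_j-y_j| .
\end{equation}

\medskip\noindent\emph{Step 1: an upper bound.}
Let $x\preceq y$ and $z=[x_1/x_2,\,1,\,y_3/y_2]$. Then $x\preceq z\preceq y$. One goes from $x$ to $z$ by increasing the third entry, and from $z$ to $y$ by decreasing the first. By~\eqref{eq:triangle} and~\eqref{eq:move},
$$
\Delta(x,y)\leq a(z_3-x_3)+a(z_1-y_1)\leq a(1-x_3-z_2),
$$
that is,
\begin{equation}\label{eq:upper}
\Delta(x,y)\leq a\left(1-x_3-\frac1{1+x_1/x_2+y_3/y_2}\right).
\end{equation}

\medskip\noindent\emph{Step 2: a lower bound.}
We claim that, for $x\preceq y$,
\begin{equation}\label{eq:lower}
\Delta(x,y)\geq a(x_1+y_3-1).
\end{equation}
Apply~\eqref{eq:super} to the binary filter $(1-\eps)(P_1+P_3)+\eps P_2$ and keep only the first outcome. Use~\eqref{eq:measure} with $P=P_1$ and let $\eps\to0$. We obtain
$$
d(x,y)\geq(1-x_2)\,\delta\left(\frac{x_1}{x_1+x_3},\frac{y_1}{y_1+y_3}\right),
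$$
or equivalently
\begin{equation}\label{eq:select}
\Delta(x,y)\geq a(1-x_2)\left(\frac{x_1}{x_1+x_3}-\frac{y_1}{y_1+y_3}\right)-b\,x_2\,h(x,y).
\end{equation}
To remove the last term we move the two states apart. For $R>1$ let $x^R=[Rx_1,x_2,x_3]$ and $y^R=[y_1,y_2,Ry_3]$, so that $x^R\preceq x\preceq y\preceq y^R$. As $R\to\infty$ we have $x^R_2=O(1/R)$, whereas $h(x^R,y^R)=O(\log R)$. Hence~\eqref{eq:select} gives $\liminf\Delta(x^R,y^R)\geq a$. On the other hand, \eqref{eq:triangle} and~\eqref{eq:move} give
$$
\Delta(x^R,y^R)\leq a(1-x_1)+\Delta(x,y)+a(1-y_3).
$$
This proves~\eqref{eq:lower}.

\medskip\noindent\emph{Step 3: $a=0$.}
Take $L=(1/R,1,9)$ with $R\to\infty$. Note that $w\preceq[Lw]$ for every $w$.

First let $x=[1,3,1]$ and $y=[Lx]$, so that $y\to(0,\frac14,\frac34)$. Let $\check y=(y_3,y_2,y_1)$. Then $\check y\preceq x\preceq y$. The regular Kraus map $X\mapsto\sum_j\tr{P_jX}\alpha_{4-j}$ fixes $x$ and exchanges $y$ and $\check y$, so $\Delta(\check y,x)=\Delta(x,y)$. By~\eqref{eq:triangle} and~\eqref{eq:lower},
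$$
\Delta(x,[Lx])\geq\tfrac12\Delta(\check y,y)\geq\tfrac a2(2y_3-1)\longrightarrow\tfrac a4 .
$$

Next let $x'=[1,R^{-1},R^{-1/2}]$. Then $x'\to(1,0,0)$ and $[Lx']\to(0,0,1)$. By~\eqref{eq:lower}, $\liminf\Delta(x',[Lx'])\geq a$.

Finally fix $\lambda\in(0,1)$, and let $x''=\lambda x+(1-\lambda)x'$ and $y''=[Lx'']$. Concavity gives
$$
\liminf\Delta(x'',y'')\geq a\left(1-\frac{3\lambda}4\right).
$$
But $x''\to(1-\frac{4\lambda}5,\frac{3\lambda}5,\frac\lambda5)$ and $y''_3/y''_2\to3$, so~\eqref{eq:upper} gives
$$
\limsup\Delta(x'',y'')\leq a\left(1-\frac\lambda5-\frac{3\lambda}{5+8\lambda}\right).
$$
Therefore $a\left(\frac15+\frac3{5+8\lambda}-\frac34\right)\leq0$. The bracket tends to $1/20$ as $\lambda\to0$, so $a=0$. By~\eqref{eq:upper} and~\eqref{eq:lower}, we now have $d(x,y)=b\,h(x,y)$ whenever $x\preceq y$. In particular $b>0$.

\medskip\noindent\emph{Step 4: non-commuting states.}
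Let $\rho\neq\sigma$ in $\DD^+$, with $\lambda_-<1<\lambda_+$ as in section~\ref{sec:kraus}. We use a standard decomposition (see, e.g., the proof of proposition~7 in~\cite{rkw}). Set
$$
\alpha=\frac{\sigma-\lambda_-\rho}{1-\lambda_-},\qquad
\omega=\frac{\lambda_+\rho-\sigma}{\lambda_+-1},\qquad
s=\frac{1-\lambda_-}{\lambda_+-\lambda_-},\qquad t=\lambda_+s .
$$
Then $\alpha,\omega\in\DD$ and $1-t=\lambda_-(1-s)$. Moreover $\rho=s\alpha+(1-s)\omega$ and $\sigma=t\alpha+(1-t)\omega$. By~\eqref{eq:prepare}, $d(\rho,\sigma)\leq\delta(s,t)=b\,h(\rho,\sigma)$.

Conversely, choose unit vectors $v_\pm\in\ker(\sigma-\lambda_\pm\rho)$ and set
$$
G_1=\tfrac13\ket{v_-}\bra{v_-},\qquad G_3=\tfrac13\ket{v_+}\bra{v_+},\qquad G_2=I-G_1-G_3 .
$$
The regular Kraus map $X\mapsto\sum_j\tr{G_jX}\alpha_j$ sends $(\rho,\sigma)$ to a pair $(x,y)$ with
$$
y_1/x_1=\lambda_-\leq y_2/x_2\leq\lambda_+=y_3/x_3 .
$$
By step~3, $d(\rho,\sigma)\geq d(x,y)=b\,h(x,y)=b\,h(\rho,\sigma)$.
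\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

On three commuting levels, the infinitesimal unit balls of $h$ are hexagons. Theorem~\ref{thm:hilbert} therefore implies that, for $n\geq3$, no Riemannian distance on $\DD^+$ is a super-martingale for all regular filters. Note also that~\eqref{eq:birkhoff} is an equality for regular standard filters, because the $M_\mu$ are invertible. The only length metric that works for all regular filters thus stays constant under these measurements, however informative they are.

The length hypothesis cannot be dropped. Let $F(\rho,\sigma)=\big(\text{Tr}\sqrt{\sqrt\rho\,\sigma\sqrt\rho}\big)^2$ be the fidelity. By~\cite{rouchon} and Jensen's inequality, every concave non-increasing function of $F$ is a super-martingale. This applies to the metric $\min(\arccos\sqrt F,\pi/4)$, which agrees on nearby states with the Bures angle, a Riemannian distance. The obstruction in theorems~\ref{thm:none} and~\ref{thm:hilbert} is therefore a global one.

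The relative entropy $S$, which is not a metric, is a super-martingale too, contrary to the last sentence of~\cite{rouchon}. In the example given there its initial value is infinite. In general, monotonicity under the map $\rho\mapsto\bigoplus_\nu\KK_\nu(\rho)$ gives
$$
S(\rho\|\sigma)\geq\sum_\nu p_\nu(\rho)\log\frac{p_\nu(\rho)}{p_\nu(\sigma)}+\sum_\nu p_\nu(\rho)\,S\big(\MM_\nu(\rho)\|\MM_\nu(\sigma)\big),
$$
and the first sum is non-negative. This argument is standard; see~\cite{coc} for classical filters.

Two classifications are left open. For $n=2$, theorem~\ref{thm:qubit} and~\eqref{eq:birkhoff} show that all the length metrics $aT+bh$, with $a,b\geq0$ not both zero, are super-martingales for regular filters. By lemma~\ref{lem:two}, any length metric on $\DD^+$ with this property agrees with one of them on commuting pairs. We do not know whether it must agree on the other pairs. For $n\geq3$, if~\eqref{eq:super} is required on $\DD^+$ for regular standard filters only, then every length metric invariant under the maps $\rho\mapsto M\rho M^\dag/\tr{M\rho M^\dag}$, $M$ invertible, is a solution. We do not know whether there are others.

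\begin{thebibliography}{99}

\bibitem{apr} H.~Amini, C.~Pellegrini and P.~Rouchon. Stability of continuous-time quantum filters with measurement imperfections. arXiv:1312.0418, 2013.

\bibitem{abbp} N.~H. Amini, T.~Benoist, M.~Bompais and C.~Pellegrini. Asymptotic stability and ergodic properties of quantum trajectories under imperfect measurement. arXiv:2512.05770, 2025.

\bibitem{atar} R.~Atar and O.~Zeitouni. Exponential stability for nonlinear filtering. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 33:697--725, 1997.

\bibitem{birkhoff} G.~Birkhoff. Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.}, 85:219--227, 1957.

\bibitem{bbi} D.~Burago, Y.~Burago and S.~Ivanov. \emph{A Course in Metric Geometry}. American Mathematical Society, 2001.

\bibitem{coc} J.~M.~C. Clark, D.~L. Ocone and C.~Coumarbatch. Relative entropy and error bounds for filtering of Markov processes. \emph{Math. Control Signals Systems}, 12:346--360, 1999.

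\bibitem{kls} N.~Kartik, F.~X. Lee and W.~Suen. Information validates the prior: a theorem on Bayesian updating and applications. \emph{American Economic Review: Insights}, 3:165--182, 2021.

\bibitem{kp} E.~Kohlberg and J.~W. Pratt. The contraction mapping approach to the Perron--Frobenius theory: why Hilbert's metric? \emph{Math. Oper. Res.}, 7:198--210, 1982.

\bibitem{nc} M.~A. Nielsen and I.~L. Chuang. \emph{Quantum Computation and Quantum Information}. Cambridge University Press, 2000.

\bibitem{petz} D.~Petz. Monotone metrics on matrix spaces. \emph{Linear Algebra Appl.}, 244:81--96, 1996.

\bibitem{rkw} D.~Reeb, M.~J. Kastoryano and M.~M. Wolf. Hilbert's projective metric in quantum information theory. \emph{J. Math. Phys.}, 52:082201, 2011. arXiv:1102.5170.

\bibitem{rouchon} P.~Rouchon. Fidelity is a sub-martingale for discrete-time quantum filters. \emph{IEEE Trans. Automat. Control}, 56:2743--2747, 2011. arXiv:1005.3119.

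\bibitem{somaraju} A.~Somaraju, I.~Dotsenko, C.~Sayrin and P.~Rouchon. Design and stability of discrete-time quantum filters with measurement imperfections. arXiv:1109.5344, 2011.

\bibitem{stewart} R.~T. Stewart and M.~Nielsen. Distention for sets of probabilities. \emph{Philosophy of Science}, 2022. doi:10.1017/psa.2021.44.

\end{thebibliography}

\end{document}
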